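# The Price of Redeployment: Exact Rates for Logarithmic Smoothing with Linear Gaussian Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddouche and Sakhi (2026) showed that retraining and redeploying a policy with Logarithmic Smoothing matches or improves on the batch rate, provided every policy in the class covers the optimal actions. They asked whether pessimism allows this condition to be relaxed. We answer the question for the linear Gaussian policies used in their experiments. Suppose the first policy is uniform and the optimal actions are linearly separable with margin $\gamma$. With an update after each of $N$ interactions and the best smoothing parameter, both of their algorithms have worst-case excess risk $N^{-\gamma^2/(1+2\gamma^2)+o(1)}$. This is slower than $N^{-1/3}$ for every $\gamma<1$, whereas a single batch gives $N^{-1/2}$. When only optimal actions are rewarded and $\gamma<1/2$, we determine the rate for every smoothing parameter and batch schedule. No result assumes coverage.

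## 1 INTRODUCTION

A system that learns from logged feedback is rarely trained once. Its policy is deployed, the new interactions join the logs, and training is run again. One pass through this loop is well understood: pessimistic PAC-Bayesian learning with Logarithmic Smoothing (LS) has excess risk $\tilde O(N^{-1/2})$ after $N$ interactions (Sakhi et al., 2024).

Haddouche and Sakhi (2026) analyze the whole loop. Their first algorithm keeps the rate $N^{-1/2}$, and their second accelerates it under a gap condition. Both guarantees require every policy in the class to play optimal actions with probability bounded away from zero. Related analyses make comparable assumptions (Zenati et al., 2023; Girard et al., 2025). Linear Gaussian policies, the class with which the two algorithms are implemented, violate the requirement. Whether the pessimistic update can do without it was left open.

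**Contributions.** We show that, with this class, suitably tuned updates converge without any coverage assumption, but polynomially more slowly than batch learning. The table gives worst-case rates under the best tuning, up to factors $N^{o(1)}$. We prove both entries of the last column, with matching upper and lower bounds.

| Rewards | One batch | Update after every interaction |
|---|---|---|
| Only optimal actions rewarded, $\gamma<1/2$ | $N^{-1}$ | $N^{-4\gamma^2/(4\gamma^2+(1-\gamma)^2)}$ |
| Arbitrary, $\gamma<1$ | $N^{-1/2}$ | $N^{-\gamma^2/(1+2\gamma^2)}$ |

The second row is our main result. It says that accuracy $\epsilon$ costs $\epsilon^{-2-1/\gamma^2}$ interactions instead of $\epsilon^{-2}$. Its lower bound comes from an interaction between importance weights and the learned posterior variance, and no margin $\gamma<1$ prevents it. Unrestricted posteriors keep the rate $N^{-1/2}$, so the loss is caused by the Gaussian restriction.

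**Outline.** Section 2 sets up the problem. Section 3 treats the first row of the table and Section 4 the second. Section 5 concludes. Related work and proofs are in the appendices.

## 2 FRAMEWORK

**Contextual bandits.** There are $K$ actions, and contexts are i.i.d. unit vectors of $\mathbb R^d$. We use rewards $r\in[0,1]$, which are negated costs. The risk $R(\pi)$ is minus the mean reward of $\pi$. The policy $\pi_\star$ plays an optimal action $a_\star(x)$, and $\mathcal E(\pi)=R(\pi)-R(\pi_\star)$.

Policy $\pi_j$ is deployed for a deterministic number $n_j$ of rounds. We set $N_k=n_0+\dots+n_k$ and $N_{-1}=0$. Round $t$ produces $(x_t,a_t,r_t)$, and $q_t$ is the probability with which $a_t$ was played. The coverage of $\pi_j$ is $C^\star_j=\inf_x\pi_j(a_\star(x)|x)$.

**Linear Gaussian policies.** Following Sakhi et al. (2023), let $D=Kd$ and $f_\theta(x)=\arg\max_a\langle x,\theta_a\rangle$ for $\theta\in\mathbb R^D$. A posterior $Q$ defines $\pi_Q(a|x)=Q(f_\theta(x)=a)$. The prior is $P=\mathcal N(0,I)$, so $\pi_0$ is uniform.

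Posteriors range over $\mathcal N(\mu,\sigma^2I)$. The policy depends only on $v=\mu/\sigma$ and is written $\pi_v$. For fixed $v$, the divergence $\mathrm{KL}(Q\|P)$ is smallest at $\sigma^2=D/(D+\|v\|^2)$, where it equals
$$\psi(v)=\tfrac D2\log\big(1+\|v\|^2/D\big).$$

**The two algorithms.** Let $\lambda\in(0,1/2]$. After multiplying their objectives by $\lambda N_k$, Algorithms 1 and 2 of Haddouche and Sakhi (2026) both set $\pi_{k+1}=\pi_v$, where $v$ minimizes
$$J(v)=\psi(v)-\sum_{t\le N_k}g_t\,\pi_v(a_t|x_t),\qquad g_t=\log(1+\ell_t/q_t).\tag{1}$$
Here $\ell_t=\lambda r_t$ for `SeqLS` and $\ell_t=\lambda r_t/(1-\lambda r_t)$ for `SeqAdjLS`. Unless stated otherwise, our results hold for both algorithms and any measurable choice among minimizers.

**Margin.** For $a\ne a_\star(x)$, define the unit vector $z_{x,a}=(e_{a_\star(x)}-e_a)\otimes x/\sqrt2$. A problem has *margin* $\gamma\in(0,1)$ if some unit vector $\theta^\star$ satisfies $\langle\theta^\star,z_{x,a}\rangle\ge\gamma$ for all such $x,a$. For $K=2$ this is the usual geometric margin. It places no condition on reward gaps.

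Our upper bounds hold for all $K$ and $d$, and our lower bounds use $K=2$, $d=3$. "Worst-case" refers to the supremum of the expected excess risk over problems of that size with margin $\gamma$.

**The known guarantee.** Suppose batches are equal and the posterior class contains some $Q^\star$ with $\pi_{Q^\star}=\pi_\star$. Proposition 3.3 of Haddouche and Sakhi (2026) implies that `SeqLS` satisfies, with probability at least $1-\delta$,
$$\mathcal E(\pi_{k+1})\le\frac{\lambda}{\min_{j\le k}C^\star_j}+2\,\frac{\mathrm{KL}(Q^\star\|P)+\log(2/\delta)}{\lambda N_k}.\tag{2}$$

## 3 WARM-UP ON ONE-SIDED REWARDS

A problem is *one-sided* if actions other than $a_\star(x)$ always have reward zero. No observation is then misleading. Coverage can still decay, because confidence on frequent contexts carries over to rare ones. The decay is governed by
$$\kappa=\Big(\frac{1-\gamma}{2\gamma}\Big)^2 .$$

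**Lemma 3.1.** *Let $\kappa'>\kappa$ and $W=\sum_{t\le N_k}g_t$. On a one-sided problem with margin $\gamma$, every stationary point of (1) has coverage at least $c(1+W)^{-\kappa'}$, where $c=c(\gamma,\kappa',K)>0$.*

Since $W$ grows at most like $\lambda N_k$, the lemma suggests the effective sample size
$$\Gamma_k(\kappa')=\sum_{j=0}^kn_j\min\big\{\lambda,\,(1+\lambda N_{j-1})^{-\kappa'}\big\}.$$

**Theorem 3.2.** *Let $\gamma<1/2$. The following hold for every $\lambda$ and every batch schedule.*

*(i) For $\kappa'>\kappa$, there is $C=C(\gamma,\kappa',K)$ such that on every one-sided problem with margin $\gamma$, with probability at least $1-2\delta$, for all $k$,*
$$\mathcal E(\pi_{k+1})\le C\log^{1+\kappa'}(e/\delta)\,\frac{\log(2+\lambda N_k)}{\Gamma_k(\kappa')}.$$

*(ii) For $0<\kappa'<\kappa$, there is $c=c(\gamma,\kappa')>0$ with the following property. For each $k\le\infty$ with $\Gamma_k(\kappa')<\infty$, some one-sided problem with margin $\gamma$, deterministic rewards and reward gap at least $c$ satisfies, with probability at least $1/2$,*
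$$\inf_{j\le k+1}\mathcal E(\pi_j)\ge\frac{c}{1+\Gamma_k(\kappa')}.$$

**Corollary 3.3.** *Consider one-sided problems with $\gamma<1/2$, batches of size $m$, and $N=(k+1)m$.*

*(a) Fix $\lambda$ and $m$. If $\gamma\ge1/3$, the worst-case excess risk is $k^{-(1-\kappa)+o(1)}$. If $\gamma<1/3$, there is a problem on which the excess risk stays above a positive constant forever, with probability at least $1/2$.*

*(b) With the best $\lambda$, the worst-case excess risk is $N^{o(1)}/\max\{m,N^{1/(1+\kappa)}\}$.*

The proofs are in Appendix C. Under coverage and a reward gap, Theorem 4.4 of Haddouche and Sakhi (2026) gives the rate $k^{-\alpha}$ for every $\alpha<1$. Part (a) shows how much of this remains when the gap is kept and coverage is dropped. Part (b) shows that, in the worst case, about $m^\kappa$ redeployments are needed to improve polynomially on the first batch.

These results might suggest that a large margin makes redeployment safe. With general rewards it does not.

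## 4 THE EXACT RATE WITH ARBITRARY REWARDS

Under coverage, (2) leaves an error of order $\lambda$ as $N\to\infty$. Without coverage the error can be polynomially larger than $\sqrt\lambda$, whatever the margin.

**Theorem 4.1.** *Let $\gamma\in(0,1)$, $\omega>\gamma^2/(1+\gamma^2)$, and $n_j=1$ for all $j$. There is $c=c(\gamma,\omega)>0$ such that, for every $\lambda$, some problem with margin $\gamma$ and four contexts satisfies*
$$\mathbb P\Big(\mathcal E(\pi_t)\ge c\lambda^{\omega}\ \text{ for all }t\ge\lambda^{-1-\omega}/c\Big)\ge c .$$

The construction, analyzed in Appendix D, has three parts.

1. Two noiseless contexts drive $\|v\|$ to about $\sqrt{2\log(\lambda t)}/\gamma$.
2. At a context almost parallel to $v$, both actions are equally good, but one has propensity about $(\lambda t)^{-1/\gamma^2}$. The difference of their accumulated weights has variance about $\lambda(\lambda t)^{1+1/\gamma^2}$.
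3. Because $\psi$ is logarithmic, multiplying $\|v\|$ by a constant costs only a constant. A fluctuation of constant size can therefore move the minimizer far away. The move starves the optimal action at the remaining context, and pessimism makes this permanent.

Stopping just before these fluctuations appear gives a matching guarantee.

**Theorem 4.2.** *Let $0<\alpha<\gamma^2/(1+2\gamma^2)$, $N=N_k$ and $\lambda=N^{\alpha-1}$. There is $C=C(\alpha,\gamma,K,d)$ such that, for $N\ge C$, every batch schedule and every problem with margin $\gamma$,*
$$\mathbb P\big(\mathcal E(\pi_{k+1})\le CN^{-\alpha}\log\log N\big)\ge1-1/N .$$

**Corollary 4.3.** *For every $\gamma\in(0,1)$, with an update after each of $N$ interactions and the best $\lambda$, the worst-case excess risk is*
$$N^{-\gamma^2/(1+2\gamma^2)+o(1)}.$$

The last result identifies the cause. Let $p>0$ be the prior mass of the cone $\mathcal K$ of vectors at angle less than $\arcsin\gamma$ from $\theta^\star$. It depends only on $\gamma$ and $D$.

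**Proposition 4.4.** *Run `SeqLS` over all posteriors, with equal batches, $N=N_k$ and $\lambda=\sqrt{p\delta/(eN)}$. With probability at least $1-2\delta$,*
$$\mathcal E(\pi_{k+1})=O\big(\log(2/(p\delta))/\sqrt{p\delta N}\big).$$

## 5 CONCLUSION

For linear Gaussian policies, the pessimistic update retains enough coverage to converge but too little to match batch learning. The adjusted estimator changes neither of the two exponents we computed.

These are statements about worst-case exponents, and the constant in Theorem 4.1 is very small. That theorem also uses exact minimization of (1), as the algorithms prescribe. A local optimizer may behave differently. Exact rates remain open for noisy rewards with a constant gap, and for arbitrary rewards with larger batches.

# APPENDIX

## A EXTENDED RELATED WORK

**Sequential off-policy learning.** Zenati et al. (2023) and Girard et al. (2025) obtain fast rates from an error bound on importance weights, assumed over the whole policy class. Like the assumption of Haddouche and Sakhi (2026), it controls coverage in advance. We instead derive the coverage that the algorithm produces.

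**Interference and margins.** Progress on some contexts can suppress learning on others (Schaul et al., 2019). Mousavi-Hosseini and Erdogdu (2026) give policy-gradient rates under a margin, in terms of the coverage of the behavior policy. The work closest to Section 3 is *Solvable yet lost*, which finds a critical margin for almost sure success when learning from binary rewards. We claim no priority for the existence of such a threshold. Section 3 contributes finite-sample rates for LS under every tuning and schedule, and Section 4 exhibits a different failure, which has no threshold.

**Lock-in and approximate posteriors.** Noise can trap reward-driven bandit algorithms (Lamberton et al., 2004; Lattimore, 2026), and approximate posteriors can under-explore (Phan et al., 2019). Theorem 4.1 combines effects of both kinds.

**Techniques.** The limits in our constructions are max-margin solutions, as in Rosset et al. (2003). Locating a regularized solution in a ball, as we do for Lemma 3.1, is familiar from safe screening (Ogawa et al., 2013).

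## B PRELIMINARIES

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $b>0$ we have $\Phi(-b)\le\min(1/2,1/b)e^{-b^2/2}$, and $\Phi(-b)=e^{-(1+o(1))b^2/2}$ as $b\to\infty$. We use three standard facts.

**(F1)** A nonnegative supermartingale started at $1$ stays below $1/\delta$ with probability at least $1-\delta$ (Ville's inequality). Suppose $e^{M_n(\theta)}$ is such a process for each $\theta$. Then, with probability at least $1-\delta$, we have $\mathbb E_QM_n\le\mathrm{KL}(Q\|P)+\log(1/\delta)$ for all $n$ and $Q$ (Chugg et al., 2023).

**(F2)** By the Neyman–Pearson lemma, $\pi_v(a|x)\ge\Phi\big(\Phi^{-1}(\pi_{v'}(a|x))-\|v-v'\|\big)$.

**(F3)** By a union bound, $v=b\theta^\star/\gamma$ satisfies $\pi_v(a_\star(x)|x)\ge1-K\Phi(-b)$.

Expectations of one-round increments, written with $\Delta$, are conditional on the past.

**Form of the hard problems.** Take $K=2$ and contexts $z_1,z_2,\ldots\in\mathbb R^3$. Action 1 is optimal and always yields a reward $\eta\in(0,1]$. At $z_i$, action 2 yields $\eta$ with probability $s_i$, and zero otherwise.

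All nonzero $\ell_t$ then equal one number $\ell\in[\eta\lambda,2\eta\lambda]$, and $\ell\le\eta$. By taking $\eta$ to be a small constant, we may assume that $\ell$ is small.

The policy depends only on the difference of the two parameter blocks, and their sum vanishes at a minimizer. We write $v\in\mathbb R^3$ for that difference divided by $\sqrt2$. Action 1 has probability $y_i=\Phi(u_i)$ at $z_i$, where $u_i=\langle v,z_i\rangle$. Up to a constant,
$$J(v)=\sum_iG_i\,\Phi(-u_i)+3\log(1+\|v\|^2/6),\tag{3}$$
where $G_i$ is the total weight of action 1 at $z_i$ minus that of action 2. When $z_i$ is drawn, $G_i$ changes as follows:

- it increases by $\log(1+\ell/y_i)$ with probability $y_i$;
- it decreases by $\log(1+\ell/(1-y_i))$ with probability $s_i(1-y_i)$.

**Lemma B.1.** *Let $v$ minimize (3).*

*(a) If $\sum_i|G_i|\le A$, then every $y_i$ lies in $[q,1-q]$ for some $q=q(A)>0$.*

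*(b) Suppose a fixed vector $\bar v$ has $\langle\bar v,z_1\rangle=\langle\bar v,z_2\rangle=1$ and $\langle\bar v,z_i\rangle\le0$ for $i\ge3$. As $G=\min(G_1,G_2)\to\infty$, uniformly over weights with $\sum_{i\ge3}(G_i)_+\le11$,*
$$\min(u_1,u_2)\ge(1-o(1))\sqrt{2\log G}.$$

*Proof.* For (a), comparison with $0$ gives $\psi(v)\le A$, which bounds $\|v\|$.

For (b), compare with $v+(1+\|v\|)\bar v$. This at least halves $\Phi(-u_i)$ for $i=1,2$. Indeed $\Phi(-1)<1/4$ settles the case $u_i<0$, and log-concavity then settles the case $u_i\ge0$. The other data terms increase by at most $11$ in total, and $\psi$ increases by at most a constant. Hence $G\,\Phi(-u_i)=O(1)$ for $i=1,2$. ∎

## C PROOFS OF SECTION 3

### C.1 Proof of Lemma 3.1

The probability $\pi_v(a_\star(x)|x)$ is the distribution function of a Gaussian vector with standard marginals, evaluated at $(\langle v,z_{x,a}\rangle)_a$. Its $a$-th partial derivative lies in $[0,\varphi(\langle v,z_{x,a}\rangle)]$. Only rounds with $a_t=a_\star(x_t)$ have $g_t>0$, so stationarity reads
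$$\frac{D}{D+\|v\|^2}\,v=\sum_{t,a}g_tw_{t,a}z_{x_t,a},\qquad0\le w_{t,a}\le\varphi(\langle v,z_{x_t,a}\rangle).$$

Let $b_0=\sqrt{2\log(1+KW)}$, $b=b_0+1$ and $\zeta=e^{-b_0}/4$. Take the inner product of both sides with $v-b\theta^\star/\gamma$. By the margin condition, the right side becomes at most
$$KW\sup_{u\ge b}(u-b)\varphi(u)\le KW\varphi(b)\le\zeta .$$
Therefore $\|v\|^2-\langle v,b\theta^\star/\gamma\rangle\le\zeta(1+\|v\|^2)$.

Put $b'=b/(1-\zeta)\le b_0+2$ and $v_0=b'\theta^\star/(2\gamma)$. The inequality gives $\|v\|^2-2\langle v,v_0\rangle\le1$, and so $\|v-v_0\|\le b'/(2\gamma)+1$.

Every $v'$ within distance $b'/2$ of $v_0$ has all $\langle v',z_{x,a}\rangle\ge0$, and hence coverage at least $1/K$. Some such $v'$ lies within $b'/(2\gamma)-b'/2+1=\sqrt\kappa\,b'+1$ of $v$. By (F2), the coverage of $\pi_v$ is at least
$$\Phi\big(\Phi^{-1}(1/K)-1-\sqrt\kappa\,(b_0+2)\big)\ge c(1+W)^{-\kappa'}.\qquad∎$$

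### C.2 Proof of Theorem 3.2(i)

Let $L_n(\theta)=\sum_{t\le n}g_t\mathbf 1\{f_\theta(x_t)\ne a_t\}$. Since $\ell_t\ge\lambda r_t$,
$$\frac{q_t\ell_t}{q_t+\ell_t}\ge\frac{r_t}2\min(q_t,\lambda).$$
A round of batch $j$ thus satisfies
$$\mathbb Ee^{-\Delta L(\theta)}\le1-\tfrac12\min(\lambda,C^\star_j)\,\mathcal E(f_\theta).$$
By (F1), with probability at least $1-\delta$, for all $k$ and $Q$,
$$\tfrac12\,\mathcal E(\pi_Q)\sum_{j\le k}n_j\min(\lambda,C^\star_j)\le\mathbb E_QL_{N_k}+\mathrm{KL}(Q\|P)+\log(1/\delta).$$

The algorithm minimizes the right side over its class. At $v=b_0\theta^\star/\gamma$, fact (F3) and $\psi(v)\le\|v\|^2/2$ bound that side by $1+\gamma^{-2}\log(1+KW)+\log(1/\delta)$.

Also $\mathbb Ee^{g_t}\le1+2\lambda$. By Ville's inequality, $W\le2\lambda N_k+\log(1/\delta)$ for all $k$, with probability at least $1-\delta$. Lemma 3.1 then bounds the sum on the left from below by $c\log^{-\kappa'}(e/\delta)\,\Gamma_k(\kappa')$. ∎

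### C.3 Proof of Theorem 3.2(ii)

**The problem.** Let $h=\gamma\sqrt{2/(1-\gamma)}$, which is less than $1$, and set
$$z_{1,2}=(\pm\sqrt{1-h^2},\,h,\,0),\qquad z_3=\Big(0,-\sqrt{\tfrac{1-\gamma}2},\sqrt{\tfrac{1+\gamma}2}\Big).$$
Changing the sign of the second coordinate of $z_3$ gives a unit vector whose inner product with all three contexts is $\gamma$. Take every $s_i=0$. Give $z_3$ probability $\epsilon\le1/3$, and split the rest equally.

**Starvation.** We claim that there are $G_0\ge1$ and $\delta_0\in(0,1]$ such that
$$G=\min(G_1,G_2)\ge G_0,\ \ G_3\le\delta_0\quad\Longrightarrow\quad y_1,y_2\ge\tfrac12,\ \ y_3\le\tfrac12G^{-\kappa'}.\tag{4}$$

Lemma B.1(b) applies with $\bar v=(0,1/h,0)$. It gives $u_1,u_2>0$, and hence $|v_1|=O(v_2)$. It also gives $hv_2=(u_1+u_2)/2\ge(1-o(1))\sqrt{2\log G}$.

Setting $v_3=0$ changes the data terms by at most $\delta_0$. Thus $6+\|v\|^2\le e^{\delta_0/3}(6+v_1^2+v_2^2)$, which yields $|v_3|=O(\sqrt{\delta_0}\,v_2)$. Since $u_3\le-\sqrt\kappa\,hv_2+|v_3|$, claim (4) holds for small $\delta_0$ and large $G_0$.

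**The frequent contexts.** Let $B=12(G_0+3)$, let $q=q(B+3)$ be given by Lemma B.1(a), and take $\eta=q$. We have $\mathbb Ee^{g_t}=1+\ell$. For $i=1,2$, we also have $\mathbb Ee^{-\Delta G_i}\le1-\ell/6$ whenever $y_i\ge\ell$. By Ville's inequality, an event $\mathcal A$ of probability at least $1-3e^{-3}>3/4$ satisfies, for all $n$ and $i=1,2$,
$$\sum_{t\le n}g_t\le\ell n+3,\qquad G_i(n)\ge\tfrac\ell6\,\#\{t\le n:y_i\ge\ell\text{ in round }t\}-3 .$$

Let $\tau$ be the first time at which $G_3>\delta_0$. On $\mathcal A$, every $\pi_j$ with $N_{j-1}<\tau$ satisfies
$$y_1,y_2\ge q,\qquad y_3\le\min\{1-q,\ C(1+\ell N_{j-1})^{-\kappa'}\}.\tag{5}$$
This follows by induction on $j$. If $\ell N_{j-1}\le B$, use Lemma B.1(a). Otherwise the induction hypothesis and $\ell\le q$ give $G\ge\ell N_{j-1}/12\ge G_0$, and (4) applies.

**The rare context.** In each round, $\mathbb E\min(1,\Delta G_3)\le\epsilon\min(y_3,\ell)$. Let $S$ be the sum of $\min(1,\Delta G_3)$ over the rounds up to $N_k$ whose policy satisfies (5). Then $\mathbb ES\le C'\epsilon\,\Gamma_k(\kappa')$.

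Take $\epsilon=c'/(1+\Gamma_k(\kappa'))$, with $c'$ small enough that $\mathbb P(S\ge\delta_0)\le1/4$. On $\mathcal A$, a finite $\tau\le N_k$ implies $S\ge\delta_0$. So with probability at least $1/2$, (5) holds for all $j\le k+1$. Each of these policies has excess risk at least $\eta q\epsilon$. ∎

### C.4 Proof of Corollary 3.3

Integrating Theorem 3.2(i) over $\delta$ gives the corresponding bound in expectation.

For (a), $\Gamma_k(\kappa')\asymp k^{1-\kappa'}$ when $\kappa'<1$, and $\Gamma_\infty(\kappa')<\infty$ when $\kappa'>1$. Moreover, $\kappa>1$ exactly when $\gamma<1/3$. At $\gamma=1/3$ the upper bound is trivial.

For (b), the inequality $\min\{\lambda,(\lambda n)^{-\kappa'}\}\le n^{-\kappa'/(1+\kappa')}$ gives $\Gamma_k(\kappa')\le m+(1+\kappa')N^{1/(1+\kappa')}$. The choices $\lambda=1/2$ and $\lambda=\frac12N^{-\kappa'/(1+\kappa')}$ attain the two terms up to constants. Let $\kappa'\to\kappa$. ∎

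## D PROOFS OF SECTION 4

### D.1 Proof of Theorem 4.1

**The problem.** The four contexts are equally likely:
$$z_{1,2}=(\pm\sqrt{1-\gamma^2},\,\gamma,\,0),\qquad z_i=\frac{(0,T_i,1)}{\sqrt{1+T_i^2}}\quad(i=3,4).$$
For $i=3,4$, define
$$A_i=3\log(1+T_i^2),\qquad\rho_i=\frac{T_i^2}{\gamma^2(1+T_i^2)}.$$
Choose the constants in this order:

1. $T_3>0$ such that $A_3\ge40$ and $\rho_3\ge1$.
2. $\rho<\gamma^{-2}$ such that $\rho>\max\{\rho_3,\ \gamma^{-2}-1,\ \omega^{-1}-1\}$.
3. $T_4>T_3$ so large that $\rho_4>\rho$, $A_4\ge A_3+90$, and $L:=(T_4-T_3)^2/(1+T_3^2)\ge10/\gamma^2$.

In particular $T_4\ge4T_3$. The vector $(0,1,0)$ certifies margin $\gamma$. Set
$$s_1=s_2=0,\qquad s_3=1-\ell^\omega,\qquad s_4=1 .$$
Then $G_1$ and $G_2$ never decrease. Write $X=G_3$, $Y=G_4$ and $G=\min(G_1,G_2)$. Lemma B.1(b) with $\bar v=(0,1,-T_4)/\gamma$ gives
$$v_2\ge(1-o(1))\sqrt{2\log G}/\gamma\qquad\text{whenever }X_++Y_+\le11.\tag{6}$$

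We first describe the minimizer for given weights, and then study how the weights evolve.

**Lemma D.1 (two regimes).** *Consider a sequence of weights with $G_1,G_2=\beta/4+O(1)$ and $\beta\to\infty$. Suppose that $X\in[-39,1]$, and that $Y\le1$ is bounded. Let $w=\gamma v/\sqrt{2\log\beta}$. Along a subsequence, either $w\to(0,1,0)$, or $w\to(0,1,-T_4)$ with $y_4\to0$ and $\lim(X+Y)\le-A_4$.*

*Proof.* Pass to a subsequence on which $X$, $Y$ and $p_i=\Phi(-u_i)$ converge, and use the same letters for the limits. Up to a term independent of $w$, objective (3) is
$$\sum_iG_i\Phi(-u_i)+3\log\big(\|w\|^2+3\gamma^2/\log\beta\big).$$
At $(0,1,0)$ it tends to $0$. At $(0,1,-T')$ with $T'>T_4$, it tends to $3\log(1+T'^2)+X+Y$.

The data terms are bounded below, so the minimizers $w$ are bounded, and we may assume that they converge. By (6), the limit has $w_2\ge1$. Put $T=-w_3/w_2$. Letting $T'\downarrow T_4$ yields
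$$3\log\big(w_1^2+w_2^2(1+T^2)\big)+p_3X+p_4Y\le\min\{0,\,A_4+X+Y\}.\tag{7}$$
Here $p_i=0$ if $T<T_i$, and $p_i=1$ if $T>T_i$.

- If $T<T_3$, then (7) forces $w=(0,1,0)$.
- If $T_3\le T<T_4$, the left side is at least $A_3-39>0$, which is impossible.
- If $T\ge T_4$, the left side is at least $(1-p_4)(A_4+X)+p_4(A_4+X+Y)$, with equality only at $w=(0,1,-T_4)$. Since $A_4+X>0$, (7) forces this equality, $p_4=1$, and $A_4+X+Y\le0$. ∎

**Lemma D.2 (the trap).** *Let $Z=Y+A_4+\max(X,-A_3)$. If $G$ exceeds a constant, $X\le11$ and $Z\le-10$, then $y_4\le1/10$ and $y_3\le G^{-L}$.*

*Proof.* The hypotheses imply
$$X+Y\le-A_4-10,\qquad X_++Y\le A_3-A_4-10\le-100 .$$
By (6), $v_2\ge\sqrt{2\log G}$. With $T=-v_3/v_2$, we have $u_i=v_2(T_i-T)/\sqrt{1+T_i^2}$ for $i=3,4$.

Suppose that $y_4>1/10$, so that $T<2T_4$. Replace $v_3$ by $-2T_4v_2$. This lowers $y_3$ and $y_4$ to $o(1)$, by amounts $\delta_3,\delta_4\ge0$. The data terms change by $X\delta_3+Y\delta_4$. For any $0\le T_0\le\min(|T|,2T_4)$, the penalty $\psi$ increases by at most $3\log\frac{1+4T_4^2}{1+T_0^2}$. Since $6\log4<9$, we obtain the following bounds as $G\to\infty$.

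| Range of $T$ | Decrease of $y_3,y_4$ | Change in $\psi$, at most | Change in data terms, at most |
|---|---|---|---|
| $T\le T_3/2$ | $\delta_3,\delta_4\to1$ | $A_4+9$ | $-A_4-10+o(1)$ |
| $T_3/2<T\le T_4/2$ | $\delta_4\to1$ | $A_4-A_3+9$ | $A_3-A_4-10+o(1)$ |
| $T>T_4/2$ | $\delta_3\to0$, $\delta_4\ge\frac1{10}-o(1)$ | $9$ | $-10+o(1)$ |

In every case $J$ decreases, a contradiction. So $y_4\le1/10$. This implies $T>T_4$, and hence $u_3\le-\sqrt{2L\log G}$. ∎

From now on, asymptotic notation refers to $\ell\to0$. Set
$$B=\ell^{-1/(1+\rho)},\qquad B_0=\ell^{-\gamma^2/3},\qquad H=\lfloor B/\ell\rfloor .$$
Our choices make $B_0/B$, $\ell^\omega B$, $\ell B^{1+\rho_3}$, $\ell B^{\rho_4}$ and $\ell B_0^{1+\rho_4}$ positive powers of $\ell$.

Call a time $t\le H$ *regular* if the weights after $t$ rounds satisfy
$$|G_i-\ell t/4|\le1\ \ (i=1,2),\qquad-39\le X\le1,\qquad-A_4-39\le Y\le1,$$
and also $Y\ge-1$ when $\ell t\le B_0$. Let $\tau\le H+1$ be the first time that is not regular.

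Apply Lemma B.1(a) when $\ell t$ is bounded, and Lemma D.1 with $\beta=\ell t$ otherwise. The latter holds along every sequence, so the resulting estimates are uniform. Each regular time is therefore of one of two types.

- **Standard.** All $y_i$ exceed a positive constant. For $i=3,4$, we have $1-y_i\ge\max(\ell t,B_0)^{-\rho_i-o(1)}$. If $t\ge H/2$, then also $1-y_4\le B^{-\rho_4+o(1)}$.
- **Flipped.** We have $X+Y\le\frac12-A_4$, which forces $\ell t>B_0$. Moreover $y_1,y_2\ge\frac12$, $y_3\le\ell^3$, and $B^{-o(1)}\le y_4\le\frac12$.

Let $F_t$ be the number of flipped times before $t$.

**Step 1: only $Y$ fluctuates.** Let $V_i=\ell^2/y_i+s_i\ell^2/(1-y_i)$. The increment $\Delta G_i$ has mean $\ell(1-s_i)/4+O(V_i)$ and second moment at most $V_i$. By the estimates above, each of these sums over times before $\tau$ is $o(1)$:

- the sums of $V_1$, of $V_2$ and of $\ell(1-s_3)$;
- the sum of $V_3$ over standard times;
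- the sum of $V_4$ over times with $\ell t\le B_0$.

At a flipped time, both $y_3\log(1+\ell/y_3)$ and $y_3\log^2(1+\ell/y_3)$ are $O(\sqrt{\ell y_3})=O(\ell^2)$. So $\Delta X$ has mean $-\ell/4+O(\ell^{1+\omega}+\ell^2)$ and second moment $O(\ell^2)$.

Doob's $L^2$ inequality now shows that, with probability $1-o(1)$, for all $t\le\tau$,
$$|G_i(t)-\ell t/4|\le\tfrac14\ \ (i=1,2),\qquad|X_t+\ell F_t/4|\le\tfrac14,\qquad|Y_t|\le\tfrac14\ \text{ if }\ell t\le B_0.\tag{8}$$

**Step 2: regularity ends by time $H$.** Jumps of $Y$ from regular times are $o(1)$, so $Y_{t\wedge\tau}\in[-A_4-40,2]$. Direct computation gives
$$\mathbb Ee^{\Delta Y}=1+\frac{\ell^2}{4(1-y_4+\ell)},\qquad\mathbb Ee^{-\Delta Y}=1+\frac{\ell^2}{4(y_4+\ell)}.\tag{9}$$
The first identity and the boundedness of $Y$ imply
$$\mathbb E\sum_{t<\tau}\frac{\ell^2}{1-y_4+\ell}=O(1).$$

Each standard time $t\ge H/2$ contributes at least $\ell^2B^{\rho_4-o(1)}=B^{\rho_4-\rho-o(1)}/H$ to this sum. The expected number of such times is thus $o(H)$. Under (8), we also have $F_\tau=O(1/\ell)=o(H)$.

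Hence the event $\mathcal A$ that (8) holds and $\tau\le H$ has probability $1-o(1)$. On $\mathcal A$, we have $\ell\tau>B_0$, $X_\tau\le1/4$, and
$$Y_\tau>1\qquad\text{or}\qquad X_\tau<-39\qquad\text{or}\qquad Y_\tau<-A_4-39.\tag{10}$$

**Step 3: the trap is reached with constant probability.** By (9), $e^{-Y_{t\wedge\tau}}$ is a submartingale. It is bounded by $U=e^{A_4+40}$. Define
$$\tau_1=\tau\wedge\inf\{t:Y_t\le1-A_4\},\qquad\tau_2=\tau\wedge\inf\{t\ge\tau_1:Y_t>2-A_4\}.$$
Optional stopping gives $\mathbb P(Y_{\tau_1}\le1)\ge(1-e^{-1})/U$.

On $\mathcal A$, no time before $\tau_1$ is flipped. Indeed, the first flipped time has $X\ge-1/4$, and therefore $Y\le3/4-A_4$. It follows that $X_{\tau_1}\ge-1/4$. By (10), $Y_{\tau_1}\le1$ then implies $Y_{\tau_1}\le1-A_4$. Thus
$$\mathbb P(Y_{\tau_1}\le1-A_4)\ge(1-e^{-1})/U-o(1).$$

Given this event, optional stopping from $\tau_1$ to $\tau_2$ shows that $Y_{\tau_2}\le2-A_4$ with probability at least $(e^{A_4-1}-e^{A_4-2})/U$. In that case $\tau_2=\tau$.

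So, with probability bounded away from zero, $\mathcal A$ holds and $Y_\tau\le2-A_4$. By (8) and (10), we then have
$$\tau\le H,\qquad Z_\tau\le-37,\qquad X_\tau\le1,\qquad G(\tau)\ge B_0/5.\tag{11}$$

**Step 4: the trap holds forever.** Condition on a history satisfying (11). Until $X$ or $Y$ rises by $10$ above its value at $\tau$, Lemma D.2 gives $y_4\le1/10$ and $y_3\le(B_0/5)^{-L}\le\ell^3$. For $i=3,4$,
$$4\big(\mathbb Ee^{\Delta G_i/2}-1\big)=\frac{\ell}{1+\sqrt{1+\ell/y_i}}-s_i(1-y_i)\Big(1-\Big(1+\frac\ell{1-y_i}\Big)^{-1/2}\Big).$$

The subtracted term is at least $s_i(\ell/2-\ell^2/2)$, because $(1+x)^{-1/2}\le1-x/2+3x^2/8$. The first term is at most $\ell^2$ for $i=3$, and at most $\ell/2-5\ell^2/4+O(\ell^3)$ for $i=4$.

For small $\ell$, both $e^{X/2}$ and $e^{Y/2}$ are therefore supermartingales until the first such rise. By Ville's inequality, no such rise ever occurs, with probability at least $1-2e^{-5}$.

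On this event, $y_3\le1/2$ for every $t\ge H$, so $\mathcal E(\pi_t)\ge\eta\ell^\omega/8$. Finally, $\ell\ge\eta\lambda$ and $H\le\ell^{-1-\omega}$, where $\eta$ depends only on $\gamma$ and $\omega$. ∎

### D.2 Proof of Theorem 4.2

Choose $\rho>\gamma^{-2}$ with $\alpha(2+\rho)<1$. Set $q=N^{-\alpha\rho}$ and $\Lambda=\log^2N$. Both $N\lambda^2/q$ and $\lambda/q$ are negative powers of $N$. Call a policy *diffuse* if it gives every action probability at least $q$ at every context. Define
$$\xi_n(\theta)=\sum_{t\le n}\big(g_t\mathbf 1\{f_\theta(x_t)=a_t\}+\lambda R(f_\theta)\big),$$
where only rounds played by diffuse policies are included.

Each summand is $O(\lambda/q)$. Its conditional mean and second moment are $O(\lambda^2/q)$, because $\ell_t=\lambda r_t+O(\lambda^2)$ and $x-x^2\le\log(1+x)\le x$. For large $N$, this gives $\mathbb Ee^{\pm\Lambda\Delta\xi}\le e^{1/N}$. By (F1), with probability at least $1-1/N$,
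$$|\mathbb E_Q\xi_n|\le\frac{\mathrm{KL}(Q\|P)+\log(2eN)}{\Lambda}\qquad\text{for all }n\le N\text{ and all }Q.\tag{12}$$

Let $v^\circ=\sqrt{2\log(K\lambda N)}\,\theta^\star/\gamma$. By (F3), $\lambda N\mathcal E(\pi_{v^\circ})=o(1)$. Also $\psi(v^\circ)=O(\log\log N)$.

We show by induction that, under (12), every deployed policy is diffuse. The uniform policy is diffuse. Suppose that all policies used up to an update time $n$ are diffuse. Then $J(v)=\psi(v)+\lambda nR(\pi_v)-\mathbb E_Q\xi_n$, where $Q$ is the posterior attaining $\psi(v)$. Comparing the minimizer $v$ with $v^\circ$ gives
$$\lambda n\,\mathcal E(\pi_v)+(1-1/\Lambda)\psi(v)\le(1+1/\Lambda)\psi(v^\circ)+o(1).\tag{13}$$

Thus $\psi(v)\le\psi(v^\circ)+o(1)$, and so $\|v\|\le(1+o(1))\|v^\circ\|$. By (F2) with $v'=0$, every propensity of $\pi_v$ is at least $N^{-\alpha/\gamma^2-o(1)}\ge q$. This completes the induction, and (13) at $n=N$ proves the theorem. ∎

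### D.3 Proof of Corollary 4.3

Theorem 4.2 gives the upper bound.

For the lower bound, first take a single context with $s_1=0$ and $\eta=1/(1+\lambda N)$. Then $\mathbb EG_1(N)\le\ell N\le2$. Markov's inequality and Lemma B.1(a) give expected excess risk at least $c/(1+\lambda N)$.

If $N$ is below the time threshold of Theorem 4.1, this quantity is at least $c'\lambda^\omega$. Otherwise Theorem 4.1 itself gives the bound $c'\lambda^\omega$. For every $\lambda$, the worst case is therefore at least a constant times
$$\max\{\lambda^\omega,\ (1+\lambda N)^{-1}\}\ge\tfrac12N^{-\omega/(1+\omega)}.$$
Let $\omega\downarrow\gamma^2/(1+\gamma^2)$. ∎

### D.4 Proof of Proposition 4.4

Let $S_n(\theta)=\sum_{t\le n}g_t\mathbf 1\{f_\theta(x_t)=a_t\}$ and $U_n=\mathbb E_{\theta\sim P}\,e^{S_n(\theta)-S_n(\theta^\star)}$. The unrestricted minimizer has density proportional to $e^{S_n}$ with respect to $P$. Every $\theta\in\mathcal K$ plays $a_\star$, so $C^\star_j\ge p/U_{N_{j-1}}$.

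Consider a round of batch $j$ and a context with $f_\theta(x)=a\ne a_\star(x)$. Writing $\bar r$ for mean rewards at $x$,
$$\mathbb E\big[e^{\Delta S(\theta)-\Delta S(\theta^\star)}\mid x\big]\le1+\lambda\bar r(a)-\lambda\bar r(a_\star(x))+\lambda^2/C^\star_j\le e^{\lambda^2/C^\star_j}.$$
At other contexts the expectation is $1$. Dividing $U_n$ by the product of the factors $e^{\lambda^2/C^\star_j}$ over its rounds therefore gives a supermartingale. With probability at least $1-\delta$, it stays below $1/\delta$.

On that event, induction gives $U_n\le e/\delta$ and $C^\star_j\ge p\delta/e$ up to time $N$, because $N\lambda^2e/(p\delta)=1$. Apply (2) with $Q^\star=P(\cdot\mid\mathcal K)$, whose divergence from $P$ is $\log(1/p)$. ∎
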